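# Online Second Price Auction with Revenue-Only Feedback: The Cost of Changes That Keep the Optimal Reserve

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the regret bounds of Zhao and Chen for the non-stationary second price auction can be improved. Their seller sees every bid above the reserve, and their bounds charge for every change of the value distribution. We consider a seller who sees only her revenue, with bidders who are i.i.d. within each round. Their parameter-free rates survive this loss of feedback. They cannot, however, be refined to count only the changes that move the optimal reserve. If the optimal reserve is constant on each of $\mathcal L$ intervals, every algorithm has non-stationary regret $\Omega(\mathcal L^{3/8}T^{5/8})$. In particular, four distributions with the same unique optimal reserve force regret $\Omega(T^{5/8})$, although each alone allows $\tilde O(\sqrt T)$. We give an algorithm with regret $O((\mathcal L\log T)^{3/8}T^{5/8})$ for three or more bidders, and for two bidders under a condition that our hard instances satisfy, so the exponent is tight. If the optimal reserve moves freely, the regret against the best fixed reserve is $\tilde\Theta(T^{2/3})$.

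## 1 Introduction

A seller who repeats a second price auction has to learn her reserve price, and the market may change while she learns. Zhao and Chen [18] analyzed this problem under semi-bandit feedback, where all bids above the reserve are visible. For $\mathcal S$ stationary pieces and total variation $\bar{\mathcal V}=\Omega(1)$, they obtained regret $\tilde O(\min\{\sqrt{\mathcal ST},\bar{\mathcal V}^{1/3}T^{2/3}\})$ without knowing either parameter, and they proved matching lower bounds.

There are two natural ways to ask for more. The first is to charge only for changes that matter, replacing $\mathcal S$ by the number $\mathcal L$ of intervals on which the optimal reserve stays fixed. In multi-armed and Lipschitz bandits the analogous replacement is free [1, 13, 15]. Under semi-bandit feedback, regret $\tilde O(\sqrt T)$ is possible for $\mathcal L=1$ however large $\mathcal S$ is [6].

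The second is to use less feedback. Zhao and Chen ask for parameter-free algorithms when the seller observes only her revenue. For arbitrary joint distributions this problem contains posted pricing, so even the stationary regret is $\Omega(T^{2/3})$ [9]. We therefore let the bidders be i.i.d. within each round. In that model Cesa-Bianchi, Gentile and Mansour [7] obtain stationary regret $\tilde O(\sqrt T)$ from revenue alone.

In this paper we show that the second improvement is possible (Theorem 2), but that the two cannot be combined. Our main result is that the minimax regret under revenue-only feedback is
$$\tilde\Theta(\mathcal L^{3/8}T^{5/8}).$$
The lower bound (Theorem 3) holds for any number $n\ge2$ of bidders. The upper bound (Theorem 1) needs an extra condition only when $n=2$. A market with a fixed optimal reserve thus lies strictly between the stationary and the adversarial market. The table gives the regret against the best fixed reserve, up to logarithmic factors.

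| Feedback | Fixed distribution | Fixed optimal reserve | Arbitrary changes |
|---|---|---|---|
| Semi-bandit | $T^{1/2}$ [6] | $T^{1/2}$ [6] | $T^{1/2}$ [6] |
| Revenue only | $T^{1/2}$ [7] | $T^{5/8}$ (Theorems 1, 3) | $T^{2/3}$ (Theorem 4) |

The reason is as follows. Revenue reveals the second-highest bid whenever that bid exceeds the reserve. For i.i.d. bidders, the law of this bid determines the law of the highest bid, but through a nonlinear map, so the inference fails when different markets are pooled. A common optimal reserve limits how badly it can fail. We determine this limit: among $K$ candidate reserves, the second-highest bid can hide an advantage of order $K^{-3/2}$, and no more.

Section 3 presents the upper bounds, Section 4 outlines their analysis, and Section 5 presents the lower bounds. Complete proofs are in the appendix.

### 1.1 Related Work

**Non-stationary bandits.** Auer, Gajane and Ortner [3] adapt to an unknown number of distribution changes. Wei and Luo [16] give a general reduction for this purpose, which we use in Theorem 2. Abbasi-Yadkori, György and Lazić [1] and Suk and Kpotufe [15] obtain the same rate in terms of changes of the best arm. Nguyen, Gaucher and Vernade [13] obtain the tight rate $\mathcal L^{1/3}T^{2/3}$ for Lipschitz bandits. In all three of these last results, a fixed best arm gives the stationary exponent. For our problem, the best earlier bounds we know are $\Omega(\sqrt{\mathcal LT})$ from [18] and $\tilde O(\mathcal L^{1/3}T^{2/3})$ from running Exp3.S [4] on a grid of prices.

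**Online auctions.** The closest papers are [18] and [7]. Recovering the revenue curve from the second-highest bid is the idea of [7]. Hiding one profitable price in a nearly flat revenue curve is the method of Kleinberg and Leighton [9]. It is known in econometrics that transaction prices identify revenue only partially when values are correlated [2]. Our new step is to construct, and to bound, this ambiguity when all the pooled markets share an optimal reserve.

**Information-theoretic methods.** We compare regret with information gain, following Russo and Van Roy [14] and the adversarial extensions [5, 11]. The algorithmic template is exploration by optimization [10], in a form close to that of Xu and Zeevi [17]. Foster et al. [8] show that mixtures of models govern adversarial regret in general. We claim no novelty for the template. The work lies in Lemmas 1–3, which bound its value.

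## 2 Preliminary and Model

**Definition 1 (Auction with revenue-only feedback).** A *market* consists of $n\ge2$ truthful bidders with i.i.d. values in $[0,1]$. Markets $\mathcal D_1,\dots,\mathcal D_T$ are fixed before play. In round $t$ the seller chooses a reserve $r_t\in[0,1]$, and fresh values are drawn from $\mathcal D_t$. If $b_1\ge b_2$ are the two highest values, she receives and observes only
$$Y_t=\max\{r_t,b_2\}\,\mathbb I\{b_1\ge r_t\}.$$

For a market, write $U(r)=\Pr\{b_1\ge r\}$ and $W(r)=\Pr\{b_2\ge r\}$. The expected revenue is
$$R(r)=rU(r)+\int_r^1W(y)\,dy. \tag{1}$$
Since the values are i.i.d.,
$$W=\psi(U),\qquad\text{where }\ \psi(u)=1-n(1-u)^{1-1/n}+(n-1)(1-u).$$
We have $\psi(0)=\psi'(0)=0$ and $\psi''(u)=(1-1/n)(1-u)^{-1-1/n}$. Hence, for every $n\ge2$,
$$\psi''\ge\tfrac12\ \text{ on }[0,1),\qquad \psi''\le3\ \text{ on }[0,\tfrac12]. \tag{2}$$

The function $R$ is upper semicontinuous, so it has a maximum $R^*$. The *gap* of a reserve is $g(r)=R^*-R(r)$. Lowering a reserve by $d$ increases its gap by at most $d$.

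**Definition 2 (Regret and measures of change).** The non-stationary regret is $\mathrm{Reg}=\mathbb E\sum_tg_t(r_t)$. As in [18], put $\mathcal S=1+\sum_{t\ge2}\mathbb I\{\mathcal D_t\ne\mathcal D_{t-1}\}$. For fixed $n$, put $\bar{\mathcal V}=\sum_{t\ge2}\|\mathcal D_t-\mathcal D_{t-1}\|_{\rm TV}$, where the distance is between joint laws. Let $\mathcal L\le\mathcal S$ be the least number of intervals partitioning $[T]$ such that each interval has a reserve that is optimal in all its rounds.

**Definition 3 (Admissible market).** Every market with $n\ge3$ is *admissible*. A market with $n=2$ is admissible if a bidder's value $v$ satisfies $\Pr\{v\ge r\}\le3/4$ at every optimal reserve $r$.

All implicit constants are universal. In particular, they do not depend on $n$.

## 3 Algorithm

Assume $T\ge3$. Let $\eta=1/T$ and $\mathcal X=\{0,\eta,2\eta,\dots,1\}$. For $a\in\mathcal X$, let $\mathcal C_a$ be the set of finite mixtures of admissible markets that each have an optimal reserve in $[a,a+\eta)$. For a mixture $M$, define $U_M,W_M,R_M,R^*_M$ and $g_M$ by averaging over its components. Let $P_{M,x}$ be the law of the revenue at reserve $x$, rounded down to $\mathcal X$.

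The algorithm keeps a weight vector $p$ on the possible locations of the optimal reserve. It lies in the set $\mathcal P$ of distributions on $\mathcal X$ whose entries are all at least $\alpha=1/(T|\mathcal X|)$. In each round the algorithm chooses a distribution $\pi$ over reserves, together with new weights $Q(\cdot\mid x,o)\in\mathcal P$ for each reserve $x$ and observation $o$. It aims to pay for its regret by raising the weight of the true location, which it does by minimizing
$$\Phi_p(\pi,Q)=\sup_{a\in\mathcal X,\ M\in\mathcal C_a}\ \mathbb E_{x\sim\pi,\ o\sim P_{M,x}}\left[g_M(x)-\gamma\ln\frac{Q(a\mid x,o)}{p(a)}\right].$$

> **Algorithm 1.** Input: horizon $T$ and parameter $\gamma$.
>
> Let $p_1$ be uniform on $\mathcal X$. For $t=1,\dots,T$:
>
> **Step 1.** Choose $(\pi_t,Q_t)$ minimizing $\Phi_{p_t}$.
>
> **Step 2.** Post $r_t\sim\pi_t$, and round the revenue down to $o_t\in\mathcal X$.
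>
> **Step 3.** Set $p_{t+1}=Q_t(\cdot\mid r_t,o_t)$.

**Theorem 1 (Regret for switches of the optimal reserve).** *Suppose that all markets are admissible and $\mathcal L\le L$. Algorithm 1 with $\gamma=(T/(L\ln T))^{5/8}$ satisfies*
$$\mathrm{Reg}=O\big((L\ln T)^{3/8}\,T^{5/8}\big).$$
*The number of bidders may be unknown and may change from round to round.*

Algorithm 1 uses the bound $L$, and we make no claim about its running time. For the measures of [18], a different algorithm answers their question for i.i.d. bidders. It combines the estimator of [7] with the reduction of [16].

**Theorem 2 (Switching and dynamic regret).** *For a fixed, known $n\ge2$, there is an algorithm with revenue-only feedback that knows neither $\mathcal S$ nor $\bar{\mathcal V}$ and satisfies*
$$\mathrm{Reg}=\tilde O\big(\min\{\sqrt{\mathcal ST},\ \sqrt T+\bar{\mathcal V}^{1/3}T^{2/3}\}\big).$$

## 4 Proof Sketch for the Regret Analysis

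### 4.1 Proof Sketch of Theorem 1

We first ask what an optimal reserve implies about the observable curve $W$. At such a reserve, $W$ lies below a line, up to a quadratic error. If a lower reserve has a large gap, then $W$ falls well below this bound there.

**Lemma 1 (Shape of $W$ at an optimal reserve).** *Let $r>0$ be optimal for an admissible market. There is $s\in[0,2]$ such that for every $x\in(0,1]$, with $z=(r-x)/x$,*
$$\Xi(x):=sz+9z^2-\big(W(x)-W(r)\big)\ge0.$$
*Moreover, $g(x)^2\le2x(r-x)\,\Xi(x)$ for $x\le r$.*

These inequalities survive mixing. Now consider many mixtures with nearly the same $W$ but different optimal reserves. Their slopes $s$ must be almost increasing in the reserve, so the pairs (reserve, slope) occupy only $O(1/w)$ squares of side $w$. Within a square, the lowest reserve has gap $O(w^{3/2})$ for all members. Write $\mu_M[a,a')=W_M(a)-W_M(a')$.

**Lemma 2 (Short list).** *Let $\eta^{3/4}\le h\le1$, let $A\subseteq\mathcal X$, and let $M_a\in\mathcal C_a$ for $a\in A$. Suppose that for all $a<a'$ in $A$,*
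$$\Big|\sqrt{\mu_{M_a}[a,a')}-\sqrt{\mu_{M_{a'}}[a,a')}\Big|\le h.$$
*Then some set of $O(h^{-2/3})$ prices in $\mathcal X$ contains, for each $a\in A$, a price $x$ with $g_{M_a}(x)=O(h)$.*

A uniform grid would need $1/h$ prices. A bandit problem on the shorter list suggests regret $hT+\sqrt{h^{-2/3}T}$, which is of order $T^{5/8}$ at $h=T^{-3/8}$. Two obstacles remain: $W$ is visible only above the posted reserve, and the list changes over time. The next two lemmas remove them.

**Lemma 3 (Regret versus information).** *Let $\eta^{3/4}\le\varepsilon\le1$ and $\gamma=\varepsilon^{-5/3}$. Let $\nu$ be a distribution on $\mathcal X$, and let $M_a\in\mathcal C_a$. Put*
$$G(x)=\sum_a\nu_a\,g_{M_a}(x),\qquad \bar P_x=\sum_a\nu_aP_{M_a,x},\qquad I(x)=\sum_a\nu_a\,\mathrm{KL}(P_{M_a,x}\|\bar P_x).$$
*Then some $x\in\mathcal X$ satisfies $G(x)-\gamma I(x)\le O(\varepsilon)$.*

**Lemma 4 (Value of one step).** *For the same $\varepsilon$ and $\gamma$, and every $p\in\mathcal P$, the minimum of $\Phi_p$ is attained and is at most $O(\varepsilon)+2\gamma/T$.*

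Theorem 1 follows because the logarithms telescope on every interval with a common optimal reserve.

### 4.2 Proof Sketch of Theorem 2

Since $\psi$ is monotone, applying $\psi^{-1}$ to an average of the values $W_t(y)$ gives a number between the smallest and the largest $U_t(y)$. Pooling therefore causes an error of at most the total variation on the window. This is the robustness that the reduction of [16] requires.

## 5 Lower Bounds for Online Second Price Auction with Revenue-Only Feedback

**Theorem 3 (Main lower bound).** *Let $n\ge2$ and $1\le L\le T$. For every algorithm, even one that knows $n$ and $L$, there is a sequence of admissible $n$-bidder markets with $\mathcal L\le L$ on which*
$$\mathrm{Reg}=\Omega(L^{3/8}T^{5/8}).$$
*Each of the $L$ intervals uses at most four markets, and these have the same unique optimal reserve.*

The construction has $K$ candidate prices at spacing $w\asymp1/K$, separated by shallow valleys in the revenue curve. We favor one candidate in all four markets while leaving the pooled law of $b_2$ exactly unchanged.

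One market is thin, with sale probability of order $\sqrt w$. There $\psi'\asymp\sqrt w$, so raising the sale probability at the candidate by $w^{3/2}$ raises $W$ by only $w^2$. The other markets must cancel this trace without losing their optimal reserve. To do so, they move probability in the two adjacent valleys. We choose the three movements as the coefficients of a second divided difference. Their first-order effects on both $U$ and $W$ then cancel, and a term of order $w^2$ with the required sign remains at the candidate.

The seller is left to search $K$ prices for an advantage of $K^{-3/2}$. This takes about $K^4$ rounds and costs $K^{5/2}$.

Without a common optimal reserve, two markets can hide an advantage of order $1/K$.

**Theorem 4 (Arbitrary changes).** *For every $n\ge2$ and every algorithm, there is a sequence using at most two $n$-bidder markets on which*
$$\max_r\sum_tR_t(r)-\mathbb E\sum_tR_t(r_t)=\Omega(T^{2/3}).$$

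Exp3 on a grid of $T^{1/3}$ prices matches this bound up to a logarithmic factor [4, 9].

## 6 Conclusion and Further Work

For i.i.d. bidders, revenue alone suffices for the rates of Zhao and Chen. Seeing the bids becomes polynomially valuable when the market changes often while its optimal reserve stays fixed.

Three questions remain. First, we have not proved Theorem 1 for two bidders without the condition in Definition 3. The constant $3/4$ there can be replaced by any constant below one, at the cost of a constant factor. Second, our hard sequences switch in a constant fraction of the rounds, and we do not know the joint dependence on $\mathcal S$ and $\mathcal L$. Third, their revenue curves have many peaks, so regular distributions may admit a better rate.

## Appendix A: Proof of Theorem 1

We abbreviate a subscript $M_a$ to $a$.

### A.1 Proof of Lemma 1

Let $q=\Pr\{v\ge r\}$ and $F=1-q$. Let $m_k=\binom nkq^kF^{n-k}$ be the probability that exactly $k$ values are at least $r$, and set $s=2m_2$.

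Monotonicity gives $\int_x^rW\ge(r-x)W(r)$ for $x$ on either side of $r$. Since $U(r)-W(r)=m_1$, equation (1) yields
$$U(x)-U(r)\le zm_1-g(x)/x. \tag{3}$$

Suppose first that $F=0$. Admissibility forces $n\ge3$, so $s=m_1=0$ and $U(r)=W(r)=1$. Then $\Xi\ge0$, and (3) gives $g(x)=0$ for $x\le r$.

Now let $F>0$. For $\xi\ge-1$, Bernoulli's inequality gives
$$(1+\xi)^{1-1/n}\ge\frac{1+\xi}{1+\xi/n}\ge1+\Big(1-\frac1n\Big)\xi-\frac{\xi^2}n.$$
Substitute $\xi=-u/F^n$, recall that $1-U(r)=F^n$, and put $\lambda=(n-1)q/F$. Whenever $U(r)+u\in[0,1]$, we obtain
$$\psi(U(r)+u)-W(r)\le\lambda u+u^2/F^{n+1}. \tag{4}$$

We have $\lambda m_1=s$ and $m_1\le nq\le2\lambda$. We also have
$$m_1^2/F^{n+1}=n^2q^2F^{n-3}\le9.$$
For $n=2$ this follows from $q\le3/4$. For $n\ge3$ the middle expression equals $\frac{2n}{n-1}m_2+\frac{6n}{(n-1)(n-2)}m_3$, which is at most $3m_2+9m_3\le9$.

If $x>r$, then (3) gives $U(x)\le U(r)+zm_1$. Monotonicity of $\psi$ and (4) with $u=zm_1$ give $\Xi(x)\ge0$.

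If $x\le r$, take $u=U(x)-U(r)$, which lies in $[0,\ zm_1-g(x)/x]$. Then (4) gives $\Xi(x)\ge\lambda g(x)/x\ge0$. Since $u\ge0$, we also have $g(x)\le(r-x)m_1\le2\lambda(r-x)$. Hence $g(x)^2\le2(r-x)\lambda g(x)\le2x(r-x)\Xi(x)$. ∎

### A.2 Proof of Lemma 2

Price $0$ has gap at most $3h$ for every $a<2h$. The remaining $a$ lie in ranges $[\beta,2\beta)$ with $\beta\in\{1,\frac12,\frac14,\dots\}$ and $\beta\ge h$. Fix such a range and put $w=(h/\beta)^{2/3}\le1$. Then $h\le w^{3/2}$ and $\eta/\beta\le w^2$. We will serve this range with $O(1/w)$ prices. Summing $O((\beta/h)^{2/3})$ over $\beta$ then proves the lemma.

**Part 1: rounding and mixing.** Let $a\in A$ and $x\le1$ lie in the range, and put $\tau=\ln(a/x)$. Consider a component of $M_a$ with optimal reserve $r\in[a,a+\eta)$. In Lemma 1 we have $z=e^\tau-1+\theta$ with $0\le\theta\le w^2$. Since $|\tau|\le\ln2$, we get $z\le\tau+\tau^2+w^2$ and $|z|\le2|\tau|+w^2$. Using $W(r)\le W(a)$,
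$$0\le\Xi(x)\le s\tau+74(\tau^2+w^2)-\big(W(x)-W(a)\big).$$
For $x\le a$ we also have $2x(r-x)=2x^2z\le16\beta^2(\tau+w)$.

Let $s_a\in[0,2]$ be the average of $s$ over the components of $M_a$. Take $a<a'$ in the range, and from now on write $\tau=\ln(a'/a)$. Average the inequalities above for $M_a$ at $x=a'$, and for $M_{a'}$ at $x=a$. Lemma 1 and Jensen's inequality give
$$0\le-s_a\tau+74(\tau^2+w^2)+\mu_a[a,a'), \tag{5}$$
$$\frac{g_{a'}(a)^2}{16\beta^2(\tau+w)}\le s_{a'}\tau+74(\tau^2+w^2)-\mu_{a'}[a,a'). \tag{6}$$

By (6), $\mu_{a'}[a,a')=O(\tau+w)$. The hypothesis of the lemma therefore gives
$$\mu_a[a,a')-\mu_{a'}[a,a')\le2h\sqrt{\mu_{a'}[a,a')}+h^2=O\big((\tau+w)^2\big).$$
Adding (5) and (6), we find a universal $C$ such that
$$\frac{g_{a'}(a)^2}{16\beta^2(\tau+w)}\le(s_{a'}-s_a)\tau+C(\tau+w)^2. \tag{7}$$

**Part 2: counting.** Put $\sigma_a=s_a+4C\ln(a/\beta)\in[0,2+4C]$. If $\tau\ge w$, then (7) implies $\sigma_{a'}\ge\sigma_a$. Assign $a$ to the box
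$$\big(\lfloor\ln(a/\beta)/w\rfloor,\ \lfloor\sigma_a/w\rfloor\big).$$
When the first coordinates of two boxes differ by at least two, their members have $\tau\ge w$. So the occupied boxes with even first coordinate form a chain in the coordinatewise order, as do those with odd first coordinate. Each coordinate takes $O(1/w)$ values, so only $O(1/w)$ boxes are occupied.

List the smallest member $a$ of each occupied box. It satisfies $g_a(a)\le\eta\le h$. Any other member $a'$ has $\tau\le w$ and $s_{a'}-s_a\le\sigma_{a'}-\sigma_a\le w$. By (7), $g_{a'}(a)=O(\beta w^{3/2})=O(h)$. ∎

### A.3 Proof of Lemma 3

We may assume that $\gamma I(x)\le G(x)$ for all $x$, since otherwise we are done. It suffices to find $x$ with $G(x)=O(\varepsilon)$. Expectations below are over $a\sim\nu$, and $a$ ranges over the support of $\nu$.

**Part 1: using a list.** We claim that if a map $f$ into $\mathcal X$ takes at most $k$ values, then
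$$D:=\mathbb E\,G(f(a))\le2\,\mathbb E\,g_a(f(a))+k/\gamma+2\eta. \tag{8}$$
Let $\bar R=\mathbb ER_a$ and $q_x=\Pr\{f(a)=x\}$. Rounding changes a revenue by at most $\eta$. Pinsker's inequality and two applications of Cauchy–Schwarz give
$$
\begin{aligned}
D-\mathbb E\,g_a(f(a))&=\mathbb E\big[R_a(f(a))-\bar R(f(a))\big]\\
&\le\eta+\mathbb E\sqrt{\mathrm{KL}(P_{a,f(a)}\|\bar P_{f(a)})}\\
&\le\eta+\sum_x\sqrt{q_xI(x)}\ \le\ \eta+\sqrt{kD/\gamma}.
\end{aligned}
$$
The last square root is at most $D/2+k/(2\gamma)$, which proves (8).

**Part 2: a cheap reserve below most candidates.** Let $w=\varepsilon^{2/3}$, so that $\eta\le\varepsilon\le w\le1$. Let $f_0(a)$ be the smallest point of $\mathcal X$ in the interval $[iw,(i+1)w)$ containing $a$. This map takes at most $2/w$ values, and $g_a(f_0(a))\le2w$. By (8), $\mathbb E\,G(f_0(a))\le8w$.

Hence there is a smallest $x_0\in\mathcal X$ with $G(x_0)\le8\sqrt w$. If $a<x_0$, then $G(f_0(a))>8\sqrt w$. Since $G\ge0$, Markov's inequality gives
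$$\Pr\{a<x_0\}\le\sqrt w.$$
Put $h_a=\mathrm{KL}(P_{a,x_0}\|\bar P_{x_0})^{1/2}$. Then
$$\mathbb Eh_a\le\sqrt{I(x_0)}\le\big(8\sqrt w/\gamma\big)^{1/2}\le3\varepsilon.$$

**Part 3: a better list.** Let $x_0<a<a'$. At reserve $x_0$, the rounded revenue lies in $[a,a')$ exactly when $b_2$ does. For any event $E$ and laws $P,P'$ we have $|\sqrt{P(E)}-\sqrt{P'(E)}|\le\|\sqrt P-\sqrt{P'}\|_2\le\mathrm{KL}(P\|P')^{1/2}$. Therefore
$$\Big|\sqrt{\mu_a[a,a')}-\sqrt{\mu_{a'}[a,a')}\Big|\le h_a+h_{a'}.$$

Group the points $a>x_0$ by the least $i\ge0$ with $2h_a\le2^i\varepsilon$, and note that $2^i\varepsilon\le\varepsilon+4h_a$. If $2^i\varepsilon\le1$, apply Lemma 2 to the group with $h=2^i\varepsilon$. Otherwise use price $0$, whose gap is at most $1<2^i\varepsilon$. This defines prices $f(a)$ with $g_a(f(a))=O(\varepsilon+h_a)$. Summing a geometric series shows that only $O(\varepsilon^{-2/3})$ prices are used.

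Complete the map by setting $f(x_0)=x_0$, and $f(a)=f_0(a)$ for $a<x_0$. It takes $k=O(\varepsilon^{-2/3})$ values, and
$$\mathbb E\,g_a(f(a))\le O(\varepsilon+\mathbb Eh_a)+\eta+2w\sqrt w=O(\varepsilon).$$
Since $k/\gamma=O(\varepsilon)$, inequality (8) gives $\mathbb E\,G(f(a))=O(\varepsilon)$. ∎

### A.4 Proof of Lemma 4

Use the variables $\pi(x)$ and $Z(a,x,o)=\pi(x)Q(a\mid x,o)$. They range over a compact convex set, defined by $Z\ge\alpha\pi(x)$ and $\sum_aZ(a,x,o)=\pi(x)$. On this set, $-\pi(x)\ln(Z/\pi(x))$ is convex and continuous, with value $0$ when $\pi(x)=0$. Thus for each $(a,M)$ the objective is convex and continuous, and it is bounded uniformly in $(a,M)$. The supremum $\Phi_p$ is lower semicontinuous, so its minimum is attained.

By Sion's minimax theorem [12], it suffices to respond to each finitely supported prior on pairs $(a,M)$. Since each $\mathcal C_a$ is convex, such a prior reduces to a marginal $\nu$ and mixtures $M_a\in\mathcal C_a$.

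Let $\pi$ be the point mass at the price $x$ from Lemma 3. Let $Q(a\mid x,o)=(1-1/T)\,\nu(a\mid x,o)+\alpha$, where $\nu(\cdot\mid x,o)$ is the posterior. Then
$$\mathbb E\ln\frac{Q(a\mid x,o)}{p(a)}\ge\ln(1-1/T)+I(x)+\mathrm{KL}(\nu\|p)\ge I(x)-\frac2T.$$
The objective is therefore at most $G(x)-\gamma I(x)+2\gamma/T$. ∎

### A.5 Completing the proof

Let $\varepsilon=(L\ln T/T)^{3/8}\ge\eta^{3/4}$, so that $\gamma=\varepsilon^{-5/3}$. If $\varepsilon>1$, the theorem is trivial. Otherwise, on each of the $\mathcal L$ intervals, let $a_t$ be the common optimal reserve rounded down to $\mathcal X$. Then $\mathcal D_t\in\mathcal C_{a_t}$. Applying Lemma 4 conditionally on the past gives
$$\mathbb E\,g_t(r_t)\le O(\varepsilon)+\frac{2\gamma}T+\gamma\,\mathbb E\ln\frac{p_{t+1}(a_t)}{p_t(a_t)}.$$
On each interval the logarithms sum to at most $\ln(1/\alpha)=O(\ln T)$. Hence
$$\mathrm{Reg}=O(\varepsilon T+\gamma L\ln T)=O\big((L\ln T)^{3/8}T^{5/8}\big).\qquad∎$$

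## Appendix B: Proof of Theorem 2

We use the following case of the reduction of Wei and Luo. Here $\delta=T^{-c}$ for a sufficiently large constant $c$.

**Proposition 1 ([16], Assumption 1 and Theorem 2).** *Let $\Delta(t)\ge\sup_r|R_t(r)-R_{t+1}(r)|$, and write $\Delta_{[1,t]}=\sum_{\tau<t}\Delta(\tau)$. Let $\rho(t)=c_1/\sqrt t+1/t$, where $c_1\ge1$ is polylogarithmic in $T$. Suppose that a base algorithm outputs $\tilde f_t\in[0,1]$ before each round. Suppose also that for every $t$ with $\Delta_{[1,t]}\le\rho(t)$, with probability at least $1-\delta/T$,*
$$\tilde f_t\ge\min_{\tau\le t}R^*_\tau-\Delta_{[1,t]},\qquad\frac1t\sum_{\tau\le t}(\tilde f_\tau-Y_\tau)\le\rho(t)+\Delta_{[1,t]}.$$
*Then an algorithm that does not know $\Delta$ has regret $\tilde O(\min\{\sqrt{NT},\ \sqrt T+\Delta_{[1,T]}^{1/3}T^{2/3}\})$, where $N=1+|\{t<T:\Delta(t)\ne0\}|$.*

**The base algorithm.** Let $e(m)=C\sqrt{\ln(T/\delta)/m}$ for a large constant $C$, and write $e_k=e(2^k)$. Start with $x_0=0$ and $\tilde f_1=1$. Phase $k\ge0$ consists of the rounds $[2^k,2^{k+1})$ and uses the reserve $\max\{x_k-\eta,0\}$.

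In this phase, $\{Y\ge y\}=\{b_2\ge y\}$ for all $y\ge x_k$. Let $\hat W_k(y)$ be the frequency of this event in the phase. For grid prices $y\ge x_k$, put
$$\hat R_k(y)=y\,\psi^{-1}(\hat W_k(y))+\int_y^1\hat W_k.$$
Let $x_{k+1}$ be the smallest such price with $\hat R_k(y)\ge\max\hat R_k-4e_k$. Throughout phase $k+1$, output $\tilde f=\min\{1,\ \max\hat R_k+3e_k\}$.

**Estimation error.** Take $\Delta(t)=50\|\mathcal D_{t+1}-\mathcal D_t\|_{\rm TV}$ and $\rho(t)=45e(t)+1/t$. Fix $t$ with $\Delta_{[1,t]}\le\rho(t)$. Up to time $t$, the functions $U_\tau,W_\tau,R_\tau$ are uniformly within $e(t)$ of $U_1,W_1,R_1$.

By (2), $((\psi')^2)'\ge\psi'$, so $\psi'\ge\sqrt\psi$. It follows that
$$|\psi^{-1}(u)-\psi^{-1}(u')|\le2|\sqrt u-\sqrt{u'}|.$$
Let $\bar W_k$ be the average of $W_\tau$ over phase $k$. Apply the relative-entropy Chernoff bound, Hoeffding's inequality and a union bound. With probability at least $1-\delta/(2T)$, every completed phase and every grid price $y\ge x_k$ satisfy
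$$\Big|\sqrt{\hat W_k(y)}-\sqrt{\bar W_k(y)}\Big|\le\frac{e_k}3,\qquad\Big|\int_y^1(\hat W_k-\bar W_k)\Big|\le\frac{e_k}3.$$
The number $\psi^{-1}(\bar W_k(y))$ lies between the extreme values of $U_\tau(y)$ in the phase. Hence $|\hat R_k(y)-R_1(y)|\le e_k+e(t)\le2e_k$ for all phases completed before time $t$.

**The two conditions.** By induction, a best grid price for $R_1$ stays at or above $x_k$. Since $e_k\ge\eta$, this gives $\tilde f_t\ge R_1^*$. For $\tau\le t$ in phase $k+1$,
$$\tilde f_\tau-R_\tau(r_\tau)\le3e_k+4e_k+2e_k+\eta+e(t)\le11e_k\le22e(\tau).$$
The final bound is trivial for $\tau=1$. Averaging over $\tau$ gives at most $44e(t)$. By Azuma's inequality, replacing $R_\tau(r_\tau)$ by $Y_\tau$ adds at most $e(t)$, except with probability $\delta/(2T)$. So Proposition 1 applies with $N=\mathcal S$ and $\Delta_{[1,T]}=50\bar{\mathcal V}$. ∎

## Appendix C: Proof of Theorems 3 and 4 (Lower Bounds)

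### C.1 Base markets and perturbations

Let $K$ be an integer exceeding a large universal constant, and let $w=1/(4K)$. Put $x_k=\frac12+kw$ for $0\le k\le2K$, and $x_{-1}=0$. In this appendix, subscripts on $U,W,R$ index prices. By (2), on $[0,\frac12]$ we have
$$u/2\le\psi'(u)\le3u,\qquad u-\psi(u)\ge u/4. \tag{9}$$

Any sequence $\frac12\ge U_0\ge\dots\ge U_{2K}>0$ defines an $n$-bidder market supported on $\{0,x_0,\dots,x_{2K}\}$, through $\Pr\{v\ge x_k\}=1-(1-U_k)^{1/n}\le\frac12$. In this market $U(r)=U_k$ on $(x_{k-1},x_k]$. With $W_k=\psi(U_k)$,
$$R_k:=R(x_k)=x_kU_k+w\sum_{l>k}W_l. \tag{10}$$
Since $U_k>W_k$, every reserve outside $\{x_0,\dots,x_{2K}\}$ earns strictly less than the next $x_k$ above it. In particular, the market is admissible.

For $0<\rho\le1/5$, define the *base market of level $\rho$* by solving (10) backwards with
$$R_k=\rho\ \text{ for odd }k,\qquad R_k=\rho(1-w/10)\ \text{ for even }k.$$

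**Lemma 5.** *The solution satisfies $0.9\rho\le U_k\le2\rho$ and $\rho w/8\le U_k-U_{k+1}\le5\rho w$.*

*Proof.* We have $U_{2K}=\rho(1-w/10)$. Subtracting consecutive instances of (10) gives
$$x_k(U_k-U_{k+1})=w\big(U_{k+1}-\psi(U_{k+1})\big)\pm\rho w/10.$$
If $U_{k+1}\in[0.9\rho,2\rho]$, then by (9) the right side lies in $[\rho w/8,\ 2.1\rho w]$. This bounds the difference. Also $U_k\le R_k/x_k\le2\rho$, which closes the backward induction. ∎

For odd $j$, a *small perturbation at $j$* changes only $U_{j-1},U_j,U_{j+1}$, each by at most $\rho w/100$. By Lemma 5, the result is again a market of the above form. We denote the changes by $\delta U_k$ and $\delta W_k$.

**Lemma 6.** *Suppose that a small perturbation at $j$ satisfies*
$$\delta W_{j-1}+\delta W_j+\delta W_{j+1}=0,\qquad x_j\,\delta U_j+w\,\delta W_{j+1}>0.$$
*Then $x_j$ is the unique optimal reserve of the perturbed market.*

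*Proof.* By (10), $R_k$ is unchanged for $|k-j|>1$, and $R_j$ now exceeds $\rho$. By (9), $|\delta W_k|\le\frac32|\delta U_k|$. So $R_{j-1}$ and $R_{j+1}$ rise by at most $(1+3w)\rho w/100<\rho w/10$, and they stay below $\rho$. ∎

### C.2 A testing lemma

Take at most four base markets, one of them of level $1/5$, and let $M^0$ be their uniform mixture. For each odd $j$, apply a small perturbation at $j$ to each of them, and let $M^j$ be the resulting uniform mixture. A bar denotes the average over the components.

**Lemma 7.** *Suppose that for some $\Delta,B>0$ and every odd $j$,*
$$\delta\bar W_k=0\ \text{ and }\ |\delta\bar U_k|\le B\Delta\ \text{ for all }k,\qquad\delta\bar U_j\ge\Delta.$$
*Choose $j$ uniformly, and play $H\le cK/(B\Delta)^2$ independent rounds from $M^j$, where $c>0$ is a small universal constant. Then every algorithm loses at least $H\Delta/4$ in expectation against the best reserve for $M^j$.*

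*Proof.* Let $J_j=(x_{j-2},x_{j+1}]$. Each reserve lies in at most two of these windows. By (1), the revenues under $M^j$ and $M^0$ agree outside $J_j$. The price $x_j$ is optimal for $M^0$, and it gains at least $\Delta/2$ under $M^j$. Hence every round outside $J_j$ loses at least $\Delta/2$. Rounds inside $J_j$ have nonnegative expected loss.

The law of $b_2$ is the same under all the mixtures, so reserve $0$ gives no information. At a reserve $r>0$, the revenue has mass $1-\bar U(r)$ at $0$ and mass $\bar U(r)-\Pr\{b_2>r\}$ at $r$. On $(r,1]$ its law agrees with that of $b_2$. Only the first two masses can depend on $j$. By (9) and Lemma 5, both are bounded below by a universal positive constant. Bounding relative entropy by the $\chi^2$-divergence, one round at reserve $r$ contributes at most $C(B\Delta)^2\,\mathbb I\{r\in J_j\}$ to the divergence between $M^0$ and $M^j$.

Let $N_j$ count the rounds played in $J_j$. The chain rule and Pinsker's inequality give
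$$\mathbb E_jN_j\le\mathbb E_0N_j+H\sqrt{C(B\Delta)^2\,\mathbb E_0N_j/2}.$$
Average over the $K$ odd indices, using $\sum_jN_j\le2H$ and concavity:
$$\frac1K\sum_j\mathbb E_jN_j\le\frac{2H}K+H\sqrt{C(B\Delta)^2H/K}\le\frac H2.$$
On average, at least $H/2$ rounds are therefore played outside $J_j$. ∎

### C.3 Proof of Theorem 3

Use four base markets, indexed by superscripts $i=0,1,2,3$, with levels
$$\rho_0=\sqrt w,\qquad\rho_1=\tfrac1{80},\qquad\rho_2=\tfrac1{20},\qquad\rho_3=\tfrac15.$$
Fix an odd $j$, and let $\lambda_i=\psi'(U^i_j)$ for $i=1,2,3$. By Lemma 5, (2) and (9), these numbers are $\Theta(1)$, and both $\lambda_2-\lambda_1$ and $\lambda_3-\lambda_2$ are at least $1/100$. Define
$$(c_1,c_2,c_3)=(\lambda_3-\lambda_2,\ \lambda_1-\lambda_3,\ \lambda_2-\lambda_1).$$
Direct expansion gives
$$\sum_ic_i=\sum_ic_i\lambda_i=0,\qquad\Lambda:=\sum_ic_i\lambda_i^2=(\lambda_2-\lambda_1)(\lambda_3-\lambda_1)(\lambda_3-\lambda_2)\ge10^{-6}. \tag{11}$$

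**Part 1: the perturbations.** Let $\kappa\in(0,1)$ be a small constant, chosen below. At each price we prescribe one of $\delta U$ and $\delta W$, and the relation $W=\psi(U)$ determines the other. By (9), in a market of level $\rho$, a prescribed change $\delta W=o(\rho^2)$ corresponds to a change $\delta U$ of the same sign and of size $\Theta(|\delta W|/\rho)$.

For $i=1,2,3$, put $e_i=\kappa wc_i\lambda_i$ and set, in this order,
$$\delta W^i_{j+1}=e_i,\qquad\delta U^i_j=\frac{w^3-we_i}{x_j},\qquad\delta W^i_{j-1}=-e_i-\delta W^i_j.$$
Taylor's theorem gives $\delta W^i_j=\lambda_i\,\delta U^i_j+O(w^4)$. Therefore
$$y:=-\sum_{i=1}^3\delta W^i_j=\frac{\kappa\Lambda w^2}{x_j}+O(w^3).$$
In the thin market, set
$$\delta W^0_{j+1}=0,\qquad\delta W^0_j=y,\qquad\delta W^0_{j-1}=-y.$$

In all four markets, $|\delta U^i_k|\le O(\kappa+w)\,\rho_iw$. Fix $\kappa$ to be a sufficiently small universal constant, and then take $K$ sufficiently large. All four perturbations are then small, and $y$ is positive and $\Theta(w^2)$.

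In each market the three changes of $W$ sum to zero. The second expression in Lemma 6 equals $w^3$ for $i=1,2,3$, and it equals $x_j\,\delta U^0_j>0$ for $i=0$. So **$x_j$ is the unique optimal reserve of all four markets.**

**Part 2: the pooled market.** We have $\sum_{i=1}^3e_i=0$ by (11). Together with the definition of $y$, this gives
$$\sum_{i=0}^3\delta W^i_k=0\quad\text{for every }k.$$

For $i=1,2,3$, the original and perturbed values of $U^i_{j\pm1}$ are within $O(w)$ of $U^i_j$. The mean value theorem gives
$$\delta U^i_{j\pm1}=\frac{\pm e_i+O(w^2)}{\lambda_i+O(w)}=\pm\kappa wc_i+O(w^2).$$
By (11), these changes sum over $i=1,2,3$ to $O(w^2)$. At the candidate itself, $\sum_{i=1}^3\delta U^i_j=3w^3/x_j>0$.

In the thin market, $\delta U^0_{j+1}=0$, while $\delta U^0_j$ and $-\delta U^0_{j-1}$ are positive and $\Theta(y/\sqrt w)=\Theta(w^{3/2})$. All these estimates are uniform in $j$. The hypotheses of Lemma 7 therefore hold with $\Delta=\Theta(w^{3/2})$ and $B=O(1)$.

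**Part 3: the regret.** Consider an interval of $H\ge1$ rounds. Take $K=\lceil C'H^{1/4}\rceil$ for a large constant $C'$. Since $K/\Delta^2=\Theta(K^4)$, Lemma 7 applies.

Before play, draw an odd $j$ uniformly. For each round, draw one of the four perturbed markets uniformly and independently. The seller then faces independent rounds from $M^j$. Because $x_j$ is optimal in every round, her expected non-stationary regret equals her expected loss against the best reserve for $M^j$. This is at least
$$H\Delta/4=\Omega(HK^{-3/2})=\Omega(H^{5/8}).$$

Finally, split $[T]$ into $L$ intervals of length at least $\lfloor T/L\rfloor$, and use independent copies of the construction. Observations from earlier intervals are independent of the current copy, so they act only as internal randomness. The expected regret is $\Omega(L(T/L)^{5/8})$. Some fixed sequence of markets attains at least this average, and every sequence in the support has the properties stated in the theorem. ∎

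### C.4 Proof of Theorem 4

Use only the base markets of levels $\rho_1$ and $\rho_3$. For odd $j$, set
$$\delta W^1_j=\delta W^3_{j-1}=\kappa w,\qquad\delta W^1_{j-1}=\delta W^3_j=-\kappa w.$$
These perturbations are small if $\kappa$ is a small enough constant. They satisfy $\delta\bar W\equiv0$ and $|\delta\bar U_k|=O(w)$. Moreover,
$$2\,\delta\bar U_j=\kappa w\Big(\frac1{\lambda_1}-\frac1{\lambda_3}\Big)+O(w^2),$$
which is positive and $\Theta(w)$. So Lemma 7 applies with $\Delta=\Theta(w)$, $B=O(1)$, $H=T$ and $K=\lceil C'T^{1/3}\rceil$.

Draw $j$ and the sequence of markets as before. The expected loss against the best reserve for $M^j$ is $\Omega(T^{2/3})$. On each realized sequence, the best fixed reserve earns at least as much as that reserve does. Hence some fixed sequence gives the claimed bound. ∎
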